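# A Short Proof that the VC-Dimension Does Not Bound the Cost of Self-Directed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-David and Eiron proved that, for each $d\ge 3$, classes of VC-dimension $d$ can force a self-directed learner to make arbitrarily many mistakes. We derive this theorem from a class given by one formula: a binary string labels another by the parity of the length of their longest common prefix. The proof needs no recursive construction, no auxiliary dimension and no outside result. It covers every $d\ge2$, and the same class separates self-directed from teacher-directed learning. An independent geometric argument shows that halfplanes also force unboundedly many mistakes.

**Keywords:** self-directed learning, mistake bounds, VC-dimension, teaching

## 1. Introduction

In the mistake-bound model of Littlestone (1988), a learner guesses the labels of instances one at a time and pays for each wrong guess. We are concerned with two relatives of this model.

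- In *self-directed* learning (Goldman, Rivest, & Schapire, 1993; Goldman & Sloan, 1994), the learner decides which instance comes next. The optimal number of mistakes on a class $\mathcal C$ is written $M_{\rm sd}(\mathcal C)$.
- In *teacher-directed* learning (Goldman, Rivest, & Schapire, 1993; Goldman & Kearns, 1995), a teacher selects examples that single out the target. The number of examples needed is written $M_{\rm td}(\mathcal C)$.

Goldman & Sloan (1994) asked whether $M_{\rm sd}$ is at most a constant times the VC-dimension. The main theorem of Ben-David & Eiron (1998, Corollary 5) says that no function of the VC-dimension will do: for all $n$ and all $d\ge3$, some class has VC-dimension $d$ and $M_{\rm sd}>n$. Their classes come from a recursion on $3\times3$ block matrices. One induction bounds the mistakes, by finding copies of each class inside the next. A second induction bounds the dimension, and is carried out for a stronger parameter, the *robust VC-dimension*. Devulapalli & Hanneke (2024) give an exposition of this example.

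Kuhlmann (1999) obtained the separation at dimension 2, even for intersection-closed classes. His construction is also recursive; see Doliwa, Fan, Simon, & Zilles (2014) for the statement, and Devale, Phillips, & Ramaswami (2026) for a recent adaptation. We do not treat the intersection-closed case.

In Section 3 we prove the theorem of Ben-David and Eiron for every $d\ge2$. Two ideas are theirs: the adversary retreats through nested blocks of instances, and a concept that separates two points of a block is determined outside that block. The simplification is to split each block in two and let the label depend only on the parity of the depth. The class then has a closed form, and both halves of the proof follow from one remark about prefixes. In particular, three strings always branch as two against one, which settles the VC-dimension in a single step.

The class itself is familiar in graph theory. It consists of the neighbourhoods in the cograph whose cotree is a complete binary tree (for these terms see Corneil, Lerchs, & Stewart Burlingham, 1981). Crespelle & Gambette (2014) used such graphs for lower bounds on interval encodings. We claim no novelty for the graphs, or for the fact that cographs have small VC-dimension.

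The later sections are not needed for the main proof. Section 4 shows that the same class gives the teacher-directed separation of Ben-David & Eiron (1998, Corollary 6). Our domain grows by a factor of 4 per mistake, where theirs grows by a factor of 3. Section 5 recovers their exact sizes geometrically and applies the result to halfplanes.

## 2. Preliminaries

### 2.1. Basic definitions

A *concept class* $\mathcal C$ is a set of functions from a finite domain $\mathcal X$ to $\{0,1\}$. It *shatters* $A\subseteq\mathcal X$ if every labeling of $A$ extends to a member of $\mathcal C$. The largest size of a shattered set is $VCdim(\mathcal C)$.

A *self-directed learner* is a deterministic algorithm that knows $\mathcal C$ but not the target $c\in\mathcal C$. At each step it picks a new point $x$, guesses its label, and is told $c(x)$. It continues until the domain is exhausted. $M_{\rm sd}(\mathcal C)$ is the least $m$ such that some learner makes at most $m$ wrong guesses on every target. For a lower bound we may let an adversary choose the answers as the run proceeds, provided that some concept agrees with all of them.

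$M_{\rm td}(\mathcal C)$ is the least $m$ such that each $c\in\mathcal C$ is distinguished from all other members of $\mathcal C$ by its values on some set of at most $m$ points.

### 2.2. Common prefixes

For binary strings $u,v$, let $\ell(u,v)$ be the length of their longest common prefix. For a bit $s$, put $\bar s=1-s$.

**Observation 1.** *If $u$ begins with $w$ and $v$ does not, then $\ell(u,v)=\ell(w,v)$.*

Indeed, the agreement between $u$ and $v$ stops before the end of $w$.

## 3. Self-directed complexity versus the VC-dimension

**Definition 1.** Let $\mathcal X_n=\{0,1\}^{2n}$. The class $\mathcal C_n$ consists of the functions
$$c_a(x)=\ell(a,x)\bmod 2\qquad(x\in\mathcal X_n),$$
one for each $a\in\mathcal X_n$.

**Lemma 1.** *For every $n\ge2$:*

1. $VCdim(\mathcal C_n)=2$.
2. $M_{\rm sd}(\mathcal C_n)\ge n$.

**Proof:** (1) Take three distinct strings, and let $w$ be their longest common prefix. For some bit $s$, two of them, $x$ and $y$, begin with $ws$, and the third, $z$, begins with $w\bar s$. If $c_a(x)\ne c_a(y)$, then $a$ begins with $ws$ by Observation 1, and this forces $c_a(z)=|w|\bmod2$. So no three strings are shattered.

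The pair $x=0^{2n}$, $y=0^{2n-1}1$ is shattered: take for $a$ the strings $x$, $y$, $1^{2n}$ and $01^{2n-1}$.

(2) The adversary reveals the target string two bits at a time. It keeps a string $w$ of even length, initially empty, such that

- every $c_a$ with $a$ beginning with $w$ agrees with all answers so far, and
- no string beginning with $w$ has been queried.

Suppose that $|w|<2n$ and the learner queries $x$. If $x$ does not begin with $w$, the adversary answers $\ell(w,x)\bmod 2$ and keeps $w$. Both conditions persist, by Observation 1.

Otherwise $x$ begins with $wst$ for some bits $s,t$, and the adversary contradicts the learner's guess:

- to answer 0, it replaces $w$ by $w\bar s t$;
- to answer 1, it replaces $w$ by $ws\bar t$.

Every extension of the new string shares with $x$ a longest common prefix of even length in the first case, and of odd length in the second. Also, $x$ does not begin with the new string. So both conditions persist again.

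The learner must eventually query a string beginning with the current $w$. Hence $w$ reaches length $2n$, after $n$ replacements, each of which costs a mistake. From then on the adversary answers according to $c_w$. □

**Theorem 1** (Ben-David & Eiron, 1998, for $d\ge3$; Kuhlmann, 1999, for $d=2$). *For each $d\ge 2$, finite classes of VC-dimension exactly $d$ have unbounded self-directed complexity. Specifically, for every $n\ge2$ there is a class $\mathcal C_{n,d}$ with*
$$VCdim(\mathcal C_{n,d})=d\qquad\text{and}\qquad M_{\rm sd}(\mathcal C_{n,d})\ge n+d-2.$$

**Proof:** Add $d-2$ new points to $\mathcal X_n$, and let $\mathcal C_{n,d}$ consist of all extensions of members of $\mathcal C_n$ to the larger domain. A set is shattered exactly when its part in $\mathcal X_n$ is shattered by $\mathcal C_n$, so the dimension is $d$. The adversary plays as in Lemma 1 on $\mathcal X_n$, and contradicts the guess on each new point. □

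This completes the proof of the main theorem. The range of $d$ is best possible, since classes of VC-dimension 1 can be learned with one mistake (see Devulapalli & Hanneke, 2024).

## 4. Teacher-directed complexity

The same classes are easy to teach.

**Lemma 2.** *For all $n,d\ge2$, $M_{\rm td}(\mathcal C_{n,d})=d$.*

**Proof:** Suppose that the target extends $c_a$, and let $a'$ be $a$ with its last bit flipped. On the pair $(a,a')$, the concept $c_a$ takes the values $(0,1)$ and $c_{a'}$ takes the values $(1,0)$. Every other $c_b$ takes two equal values, by Observation 1. Thus $a$, $a'$ and the $d-2$ new points identify the target. In particular, distinct strings define distinct concepts.

Conversely, the teacher must show every new point. It must also show at least two strings, because a single example $(x,i)$ agrees with every $c_b$ for which $\ell(b,x)=i$, and there are at least four of these. □

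**Corollary 2.** *For every $d\ge2$, there are classes with $VCdim=M_{\rm td}=d$ and arbitrarily large $M_{\rm sd}$.*

## 5. Geometric classes

The classes of Ben-David and Eiron have $3^nd$ instances and $3^n2^d$ concepts, and force $n+d$ mistakes. We now obtain these exact figures for all $d\ge2$. Here we keep their three-copy recursion and their adversary, but realize the copies by hyperplanes. The upper bound on the dimension then holds automatically.

**Definition 2.** A *configuration* in $\mathbb R^d$ consists of a finite set $H$ of hyperplanes, each with its sides marked 0 and 1, and a finite set $P$ of points lying on none of them. Its class has domain $H$. Each $p\in P$ gives the concept that labels a hyperplane by the side containing $p$.

**Theorem 3.** *For all $d\ge2$ and $n\ge0$, some configuration in $\mathbb R^d$ has a class with $3^nd$ instances, $3^n2^d$ concepts, VC-dimension $d$, and $M_{\rm sd}\ge n+d$.*

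**Proof:** Every configuration has VC-dimension at most $d$, for a standard reason. Given $d+1$ affine functions $f_i$ on $\mathbb R^d$, some nontrivial combination $\sum\lambda_if_i$ is a constant, which we may take to be nonpositive. Then no point satisfies $\lambda_if_i>0$ for all $i$ with $\lambda_i\neq0$.

For $n=0$, take the coordinate hyperplanes and $P=\{-1,1\}^d$. All labelings occur, so $d$ mistakes can be forced.

Given a configuration for $n$, choose coordinates $(x,y)\in\mathbb R^{d-1}\times\mathbb R$ in which each hyperplane has the form $y=\alpha\cdot x+\beta$. For $\varepsilon>0$, the map $(x,y)\mapsto(\varepsilon x,\varepsilon^2y)$ preserves the class and takes this hyperplane to $y=\varepsilon\alpha\cdot x+\varepsilon^2\beta$. As $\varepsilon\to0$, all the points tend to the origin and all the hyperplanes tend to $\{y=0\}$.

Fix an equilateral triangle $v_1v_2v_3$. Let $g_i$ be the hyperplane that perpendicularly bisects the side opposite $v_i$. It contains $v_i$ and strictly separates the other two vertices. Place three copies $(H_i,P_i)$ of the squeezed configuration, using rigid motions that take the origin to $v_i$ and $\{y=0\}$ to $g_i$. For small $\varepsilon$, the sets $H_i$ are disjoint and, by continuity,

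> whenever $\{i,j,k\}=\{1,2,3\}$, each hyperplane of $H_i$ has all of $P_j$ strictly on one side and all of $P_k$ strictly on the other.

The union of the copies therefore has three times as many instances and concepts, and it still shatters $d$ instances.

Suppose that a learner's first query lies in $H_i$. For some $j\ne i$, its guess is wrong for every target in $P_j$. These targets agree outside $H_j$, so queries there reveal nothing about which one was chosen. By induction, the adversary forces $n+d$ further mistakes on $H_j$. □

**Corollary 4.** *For every $n\ge0$, there are $2\cdot3^n$ points in the plane on which the class of halfplanes has $M_{\rm sd}\ge n+2$.*

**Proof:** Take $d=2$, with coordinates in which no line is vertical. Exchanging the two labels of an instance does not change $M_{\rm sd}$, so mark the upper side of every line 1. Represent the line $y=\alpha x+\beta$ by the point $(\alpha,\beta)$. The concept given by $(u,v)\in P$ becomes the halfplane $\{(\alpha,\beta):u\alpha+\beta<v\}$. Allowing more halfplanes as targets cannot help the learner. □

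On $N$ points, halfplanes induce $O(N^2)$ labelings, so the Halving algorithm (Littlestone, 1988) makes $O(\log N)$ mistakes. Corollary 4 is thus tight up to a constant factor. For earlier work on self-directed learning of halfspaces, see Diakonikolas, Kontonis, Tzamos, & Zarifis (2023) and Devulapalli & Hanneke (2024).

## 6. Conclusions and open problems

The parity of the longest common prefix defines classes whose VC-dimension and teacher-directed complexity are both 2, and whose self-directed complexity is unbounded.

A quantitative question remains. For $n\ge2$, let $N(n)$ be the smallest domain size of a class with VC-dimension 2 and $M_{\rm sd}\ge n$. The Halving algorithm and Sauer's lemma give $N(n)\ge2^{n/2}$, while Theorem 3 gives $N(n)\le2\cdot3^{n-2}$.

**Open Problem 1.** *What is the exponential growth rate of $N(n)$?*
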